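\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\numberwithin{equation}{section}
\def\1{{\bf 1}}
\def\Ex{{\bf E}}
\def\RR{{\mathbb R}}
\def\Risk{{\cal R}}

\begin{document}

\title{{\bf On Attainable Rates of Threshold Estimation\\ in Autoregressive Models with Arbitrary Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the threshold of a first order band TAR model can be
estimated when the innovations may have any known joint law that does not
depend on the threshold. The slopes $\rho_1$ (inner regime) and $\rho_2$ (outer
regime) are known and $|\rho_2|<1$. If $|\rho_1|<1$, no such law permits a
minimax rate beyond $n^{1+o(1)}$. If $|\rho_1|>1$ and $\rho_2\ne0$, we determine
the logarithm of the best attainable risk up to a constant factor. It is of
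order $-n$ when $|\rho_1|^a|\rho_2|^b=1$ for some positive integers $a,b$, and of
order $-\sqrt n$ for almost every pair of slopes. The optimal orders are
attained by independent Gaussian innovations with specially chosen means and
vanishing variances. For $|\rho_1|>1$, $\rho_2\neq0$ and every $d$, we also
construct stationary mixing innovations, any $d$ of which are independent
${\cal N}(0,\sigma^2)$, for which the risk decreases faster than every power of $n$.
\end{abstract}

\section{Introduction}

Threshold autoregression is one of the basic models of nonlinear time series,
see Tong \cite{To90}. Its best known statistical feature is that, when the
regression function jumps at the threshold, the threshold can be estimated at
the rate $n$ rather than $\sqrt n$. This was proved for least squares by
K.~S.~Chan \cite{Ch93}. N.~H.~Chan and Kutoyants \cite{CK12} considered a model
with one regime inside a symmetric band and another outside it. For i.i.d.\
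Gaussian innovations they obtained the rate $n$, the limit law and the
convergence of all moments of the Bayesian estimator. They also stated the
corresponding minimax bound and suggested passing to other innovations.

The later extensions have preserved the rate. Chigansky and Kutoyants obtained
it for nonlinear regimes with i.i.d.\ innovations having a bounded continuous
density \cite{CK1}, and for correlated Gaussian innovations \cite{CK2}. Slower
rates appear for null recurrent dynamics, see Brutsche, Hahn and Rohde
\cite{BHR}. The minimax bounds in \cite{CK12,CK1,CK2} come from the theory of
Ibragimov and Khasminskii \cite{IH81}, and each concerns one regular innovation
law. They do not say whether some other law would allow a faster rate.

For regression with a design fixed in advance there is no such question, because
$n$ design points leave gaps of order $1/n$. It takes sequential design to do
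better, as in Burnashev and Zigangirov \cite{BZ74}. An autoregression lies in
between. Its innovations carry no information about the threshold, but its
design points are past values of the series, and these have already reacted to
the threshold. In principle the series could search for its own threshold.

The first purpose of this paper is to find out when this can happen in the model
of \cite{CK12}. That model requires the outer slope to be less than one in
modulus but leaves the inner slope free, and the inner slope turns out to be
decisive. With a stable inner regime, no innovation law improves the exponent of
$n$. With an explosive inner regime and a nonzero outer slope, suitable
innovations make the series carry out a binary search. The best possible speed
depends on how closely products of the two slopes approach one in modulus. We
give lower and upper bounds that match up to a constant in the exponent for
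every such pair of slopes.

The second purpose is to show that, for these slopes, the phenomenon is
compatible with stationarity, mixing, Gaussian marginal laws and independence of
any fixed order. To our knowledge these are the first examples of a fixed first
order TAR model whose threshold is estimable faster than at the rate $n$, and
the first lower bounds that are uniform over all innovation laws. The examples
are designed for the purpose and are not proposed as models for data.

Section 2 states the results and proves the lower bounds. Section 3 constructs
the innovations. Section 4 treats the one-sided threshold, and Section 5
discusses the assumptions and the cases left open.

\section{Main results}

The observations $X^n=(X_0,\ldots,X_n)$ satisfy
\begin{equation}\label{model}
X_{j+1}=\rho_1X_j\,\1_{\{|X_j|<\vartheta\}}+\rho_2X_j\,\1_{\{|X_j|\ge\vartheta\}}
+\varepsilon_{j+1}.
\end{equation}
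The slopes $\rho_1\ne\rho_2$ are known, $|\rho_2|<1$, and
$\vartheta\in\Theta=(\alpha,\beta)$ with $0<\alpha<\beta<\infty$. We say that the
\emph{regime} at time $j$ is 1 if $|X_j|<\vartheta$ and 2 otherwise. An
\emph{innovation law} is any known joint law of
$(X_0,\varepsilon_1,\varepsilon_2,\ldots)$ that does not depend on $\vartheta$. It
may depend on the slopes and on $\Theta$. The risk of an estimator is
$$
\Risk(\bar\vartheta_n)=\sup_{\vartheta\in\Theta}\Ex_\vartheta|\bar\vartheta_n-\vartheta|.
$$

For an integer $L\ge1$, let $\Delta_L$ be the smallest of the number $1$ and the
numbers $\bigl||\rho_1|^a|\rho_2|^b-1\bigr|$, where $a,b\ge0$ are integers with
$1\le a+b<L$. With $\ln(1/0)=\infty$, put
\begin{equation}\label{kappa}
\kappa_n=\min_{L\ge1}\Bigl\{\frac nL+L+\ln\frac1{\Delta_L}\Bigr\}.
\end{equation}
This sequence is nondecreasing, and
\begin{equation}\label{kprop}
2\sqrt n\le\kappa_n\le n+1,\qquad \kappa_m\ge\frac mn\,\kappa_n\quad(m\le n).
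\end{equation}
Positive constants $c,C,C_0,\ldots$ and the meaning of ``large $n$'' depend only
on the slopes and on $\Theta$. In the constructions they may also depend on $d$,
$\sigma$ and $\Ex|X_0|$. The values of $c$ and $C$ may change from line to line.

\begin{theorem}\label{T1}
Let $|\rho_1|<1$. For all large $n$, every innovation law and every estimator,
$$
\Risk(\bar\vartheta_n)\ge\frac1n\,\exp\bigl\{-C\sqrt{\ln n}\bigr\}.
$$
\end{theorem}

\begin{theorem}\label{T2}
Let $|\rho_1|>1$ and $0<|\rho_2|<1$.

{\rm (i)} For all large $n$, every innovation law and every estimator,
$$
\Risk(\bar\vartheta_n)\ge\frac{\beta-\alpha}{8}\,e^{-4\kappa_n}.
$$

{\rm (ii)} There are independent innovations $\varepsilon_j\sim{\cal N}(m_j,\sigma_j^2)$,
with $m_j$ bounded and $0<\sigma_j\to0$, and estimators $\bar\vartheta_n(X^n)$
such that, for any integrable $X_0$ and all $n$,
$$
\Risk(\bar\vartheta_n)\le C\,e^{-c\kappa_n}.
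$$
\end{theorem}

Both lower bounds hold even for estimators that observe the innovations as well
as $X^n$.

The order of $\kappa_n$ is usually easy to find. If $|\rho_1|^a|\rho_2|^b=1$ for
some positive integers $a,b$, then $\Delta_L=0$ for $L>a+b$, so
$\kappa_n\asymp n$. If $\Delta_L\ge e^{-CL}$ for all $L$, then
$\kappa_n\asymp\sqrt n$. The latter condition holds for rational slopes with no
such relation, as one sees from the denominators. It also holds whenever
$\ln|\rho_1|/\ln|\rho_2|$ is irrational and not a Liouville number, hence for
almost every pair. Thus the best attainable risk is $\exp\{-\lambda_n\}$ with
$\lambda_n\asymp n$ for the slopes $(2,1/2)$, and with $\lambda_n\asymp\sqrt n$ for
$(2,1/3)$. For the slopes $(0.15,0.95)$ simulated in \cite{CK12}, the risk is
never below $n^{-1-o(1)}$.

\begin{theorem}\label{T3}
Let $|\rho_1|>1$, $0<|\rho_2|<1$, $\sigma>0$, and let $d\ge1$ be an integer. There
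is a strictly stationary sequence $(\varepsilon_j)$ with the following properties.
\begin{enumerate}
\item Any $d$ of the $\varepsilon_j$ are independent ${\cal N}(0,\sigma^2)$ variables.
\item Its absolute regularity coefficients at lag $m$ are $O(m^{-p})$ for every $p>0$.
\item There are estimators $\bar\vartheta_n(X^n)$ such that, for any integrable $X_0$ and all $n$,
$$
\Risk(\bar\vartheta_n)\le C\exp\{-c\ln^2n\}.
$$
\end{enumerate}
\end{theorem}

Since $\Theta$ is bounded, the estimators of Theorem \ref{T3} may be taken to
satisfy $\Ex_\vartheta|n(\bar\vartheta_n-\vartheta)|^p\to0$ for every $p>0$. With
the same recursion and the same $d$-dimensional marginal laws, but full
independence, the Bayesian estimator has positive limits for these moments
\cite{CK12}.

\medskip
We now prove the lower bounds. Put $|\Theta|=\beta-\alpha$, $G=|\rho_1-\rho_2|$
and $D=G\beta/(1-|\rho_2|)$. The regression function in \eqref{model} differs
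from $\rho_2x$ by at most $G\beta$. Therefore, for every $\vartheta$,
\begin{equation}\label{dec}
\Bigl|X_j-\rho_2^{\,j}X_0-\sum_{i=1}^j\rho_2^{\,j-i}\varepsilon_i\Bigr|\le D .
\end{equation}

Fix the values of $X_0$ and of the innovations, and regard $X_j=X_j(\vartheta)$
as a function of the threshold. A \emph{cell of order $n$} is the set of all
$\vartheta\in\Theta$ that produce a given sequence of regimes at the times
$0,\ldots,n-1$. By induction, cells are intervals and $X^n$ is constant on each
cell of order $n$.

\begin{lemma}\label{L1}
Suppose that for all values of $X_0$ and the innovations, at least half of
$\Theta$ is covered by cells of order $n$ and of length at least $\delta$. Then
$\Risk(\bar\vartheta_n)\ge\delta/8$ for every innovation law and every estimator.
\end{lemma}

\noindent{\bf Proof.} An estimator is constant on each cell $J$, even if it uses
the innovations. Hence
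$\int_J|\bar\vartheta_n-\vartheta|\,{\rm d}\vartheta\ge|J|^2/4$. Sum over the cells
with $|J|\ge\delta$, take expectations and divide by $|\Theta|$. \hfill$\Box$

\medskip
The next lemma counts the long cells. Counting by blocks of time, in each of
which few splittings are possible, is familiar from the dynamics of piecewise
isometries and contractions, see Buzzi \cite{Bu01} and Gaiv\~ao \cite{Ga22}. Here
the map changes arbitrarily with time, and the variable is the threshold. For
later use we let the initial value depend on $\vartheta$, and define cells in the
same way.

\begin{lemma}\label{L2}
Let $X_0(\vartheta)=x_0+s_0\vartheta$, where either $s_0=0$, or $|s_0|<1$ and
$|\rho_1|<1$. Let $0<\delta\le|\Theta|$ and $\Lambda=1+\log_2(|\Theta|/\delta)$.
For any values of the innovations, $\Theta$ can be partitioned into at most
$98\Lambda e^{3\kappa_n}$ intervals, each of which is a cell of order $n$ or is
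shorter than $\delta$.
\end{lemma}

\noindent{\bf Proof.} On a cell of order $i$ the function $X_i$ is affine with
slope less than one in modulus, so $|X_i(\vartheta)|-\vartheta$ is strictly
decreasing. The regime at time $i$ therefore divides the cell into at most two
intervals. If there are two, the cell contains a point $\theta$ with
$|X_i(\theta)|=\theta$.

Let ${\cal P}_0=\{\Theta\}$. Obtain ${\cal P}_{i+1}$ by dividing each member of
${\cal P}_i$ of length at least $\delta$ according to the regime at time $i$,
leaving the shorter members unchanged. Members of ${\cal P}_i$ of length at least
$\delta$ are cells of order $i$. Let $M_i$ be the number of members of
${\cal P}_i$, and let $L$ attain the minimum in \eqref{kappa}.

Call $J\in{\cal P}_j$ \emph{exceptional} if it contains more than two members of
${\cal P}_{j+L}$. Then $J$ is divided at some time $i$, and one of its two parts
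$J'$ is next divided at a time $i'$, where $j\le i<i'<j+L$. So there are
$\theta\in J$, $\theta'\in J'$ and signs $e,e'$ with
$$
X_i(\theta)=e\theta,\qquad X_{i'}(\theta')=e'\theta'.
$$
On $J'$ we have $X_{i'}=sX_i+g$. Here $s=\rho_1^a\rho_2^b$ with $a+b=i'-i$, and
the pair $(s,g)$ is determined by $i$ and the regimes at times
$i,\ldots,i'-1$. Consequently
$$
|(e'-se)\theta-g|=\bigl|e'(\theta-\theta')+s\,(X_i(\theta')-X_i(\theta))\bigr|\le2|J|.
$$
Indeed, $X_i$ is constant on $J$ if $s_0=0$, and in the other case $|s|<1$ and
$X_i$ has slope less than one in modulus. As $|e'-se|\ge\Delta_L$, every point of
$J$ is within $3|J|/\Delta_L$ of the point $z=g/(e'-se)$.

For given $j$ there are at most $4L2^L$ possible points $z$. For one $z$ and one
integer $l\ge0$, the corresponding intervals $J$ with
$2^l\delta\le|J|<2^{l+1}\delta$ are disjoint and lie in an interval of length
$12\cdot2^l\delta/\Delta_L$. There are thus at most $12/\Delta_L$ of them, and at
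most $\Lambda$ values of $l$ occur. An exceptional interval contains at most
$2^L$ members of ${\cal P}_{j+L}$. Using $L\le2^L$, we get
$$
M_{j+L}\le2M_j+48\cdot8^L\Lambda/\Delta_L .
$$
Iteration gives
$M_n\le2^{\lceil n/L\rceil}\,49\cdot8^L\Lambda/\Delta_L\le98\Lambda e^{3\kappa_n}$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T2}(i).} Apply Lemma \ref{L2} with $s_0=0$ and
$\delta=|\Theta|e^{-4\kappa_n}$. The intervals shorter than $\delta$ have total
length at most $98(1+6\kappa_n)e^{-\kappa_n}|\Theta|$. This is less than
$|\Theta|/2$ for large $n$, and Lemma \ref{L1} applies. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.} The idea is to apply Lemma \ref{L2} only
to the last $O(\ln n)$ steps before each observation. Let
$\bar\rho=\max(|\rho_1|,|\rho_2|)<1$. Then $\Delta_L\ge1-\bar\rho$, so
$\kappa_m\le2\sqrt m+C$.

Divide $\Theta$ into $K\ge2$ grid intervals of length $\delta=|\Theta|/K$. Let $m$
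be the least positive integer with $2D\bar\rho^{\,m}\le\delta$, so that
$m\le C\ln K$. Put
$$
S_j=\{\vartheta\in\Theta:\ |X_j(\vartheta)|=\vartheta\}.
$$
A grid interval that avoids $S_0,\ldots,S_{n-1}$ lies in a single cell of order
$n$, by induction on time. We claim that
\begin{equation}\label{claim}
\mbox{each $S_j$ meets at most $\exp\{C_1\sqrt{\ln K}\}$ grid intervals.}
\end{equation}

Put $j_0=\max(j-m,0)$ and $x^*=X_{j_0}(\vartheta^*)$ for one fixed $\vartheta^*$.
Consider the following solutions $Y(\vartheta)$ of \eqref{model}, all with the
given innovations:
\begin{itemize}
\item the solution started from $x^*$ at time $j_0$;
\item the solutions started from $\pm\rho_l\vartheta+\varepsilon_{i+1}$ at time
$i+1$, where $l=1,2$ and $j_0\le i<j$.
\end{itemize}
There are at most $4m+1$ of these families. We show that for every $\vartheta$,
one of them satisfies $|Y_j(\vartheta)-X_j(\vartheta)|\le\delta$.

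Fix $\vartheta$ and let $x=X_{j_0}(\vartheta)$. Then $|x-x^*|\le2D$ by
\eqref{dec}, and $x=x^*$ if $j_0=0$. For $\lambda\in[0,1]$, let $y_i(\lambda)$,
$j_0\le i\le j$, be the path started from $x+\lambda(x^*-x)$ that is forced to use
the same regimes as $X(\vartheta)$. By the choice of $m$,
$$
|y_j(\lambda)-X_j(\vartheta)|\le\delta\qquad\mbox{for all }\lambda\in[0,1].
$$
Suppose that $|y_i(\lambda)|\ne\vartheta$ for all $\lambda$ and all
$j_0\le i<j$. Then by continuity the forced regimes are the true ones for
$y(1)$, and $y(1)$ is the first solution in the list. Otherwise take the
smallest $\lambda$ for which $|y_i(\lambda)|=\vartheta$ for some $j_0\le i<j$, and
then the largest such $i$. At the times strictly between $i$ and $j$ the forced
regimes are again the true ones, and
$y_{i+1}(\lambda)=\pm\rho_l\vartheta+\varepsilon_{i+1}$. So $y(\lambda)$ continues
as a solution of the second kind.

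It follows that $S_j$ is covered by the at most $4m+1$ sets
$$
\bigl\{\vartheta:\ \bigl||Y_j(\vartheta)|-\vartheta\bigr|\le\delta\bigr\}.
$$
Each family runs for at most $m$ steps. Lemma \ref{L2} gives it a partition into
at most $98(1+\log_2K)e^{3\kappa_m}$ intervals. On a member that is a cell,
$|Y_j(\vartheta)|-\vartheta$ decreases at rate at least $1-\bar\rho$. The other
members are shorter than $\delta$. In both cases the part of the displayed set in
that member meets at most $C$ grid intervals. Since $m\le C\ln K$ and
$\kappa_m\le2\sqrt m+C$, this proves \eqref{claim}.

Take $K=\lceil n\exp\{2C_1\sqrt{\ln n}\}\rceil$. For large $n$ we have
$\ln K\le2\ln n$, and hence $n\exp\{C_1\sqrt{\ln K}\}\le K/2$. At least half of
the grid intervals then lie in single cells, and Lemma \ref{L1} gives
$\Risk(\bar\vartheta_n)\ge|\Theta|/(8K)$. \hfill$\Box$

\section{Construction of the innovations}

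Throughout this section $|\rho_1|>1>|\rho_2|>0$ and $d\ge1$ is fixed. Put
$$
A=\rho_1^2>1,\qquad B=\rho_2^2<1,\qquad q=(d+1)^2,\qquad Q=(AB)^q .
$$

We first describe the search in terms of one real register $y$ and an unknown
number $t\in[0,1]$. There are three kinds of instructions: multiplication of $y$
by $A$, multiplication by $B$, and the \emph{test}
$$
T_Q(g,w_0,w_1):\qquad y\mapsto
\begin{cases}Q\,(y+w_0)&\mbox{if }y+g<t'\quad\mbox{(outcome 0)},\\
Q\,(y+w_1)&\mbox{if }y+g\ge t'\quad\mbox{(outcome 1)}.\end{cases}
$$
Here $t'$ is a perturbed value of $t$, which may change arbitrarily from test to
test. A \emph{program} is a finite list of instructions, fixed in advance and
started from $y=0$.

If $Q=1$, bisection is a program. In general each test spoils the scale of the
register, and the scale must be restored by comparisons with the unknown $t'$
itself. We do this with a redundant digit expansion. The use of redundancy to
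overcome an unknown comparator offset is taken from the $\beta$-encoders of
Daubechies, DeVore, G\"unt\"urk and Vaishampayan \cite{DDGV}.

\begin{lemma}\label{L3}
There are constants $H,c>0$ such that for all large $\ell$ there exist an integer
$k$ with $c\kappa_\ell\le k\le\ell$ and a program of at most $\ell$ instructions
with the following property. If $t\in[0,1]$ and $|t'-t|\le2^{-k}$ at every test,
then the register and the parameters $g,w_0,w_1$ stay in $[-H,H]$, and at the end
$|y-t|\le2^{2-k}$.
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: bisection.} Let $\tau=2^{-k}$. Suppose that
$y=m/2^i$ with an integer $0\le m<2^i$, and
\begin{equation}\label{inv}
m/2^i-\tau\le t\le(m+1)/2^i+\tau .
\end{equation}
This is true at the start, with $i=m=0$. The test $T_Q(2^{-i-1},2^{-i-1},0)$
produces $y=Qm'/2^{i+1}$, where $m'=2m+1$ for outcome 0 and $m'=2m$ for outcome 1.
In both cases \eqref{inv} holds for the pair $(m',i+1)$. If the factor $Q$ can be
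removed each time, $k$ such stages give $|y-t|\le2^{1-k}$.

{\it Step 2: exact removal of $Q$.} Let $2\le M\le2^k$. We give $O(k)$
instructions that turn $y=Qm/M$ into $y=m/M$ for every integer $0\le m<M$. They
maintain the representation
\begin{equation}\label{rep}
y=s\,\bigl(r+\lambda(m-r)\bigr),\qquad r\mbox{ an integer},\quad 0\le r\le\min(m,R).
\end{equation}
The number $\lambda\in(0,1/(8M)]$ is chosen below. The scale $s>0$ and the integer
$R$ will not depend on $m$, $\lambda$ or the outcomes. Initially $s=Q/M$, $r=m$
and $R=M$. Note that $0\le\lambda(m-r)\le1/8$.

While $R\ge1$, carry out the following round. First multiply by $A$ or by $B$
until $16\le sR\le16\Gamma$, where $\Gamma=\max(A,1/B)$. Then apply
$$
T_Q\bigl(-sR/2,\ 0,\ -s(1-\lambda)\lceil R/4\rceil\bigr).
$$
We have $|t'|\le2\le sR/8$. Outcome 0 therefore implies $r<5R/8$, and $r$ is left
unchanged. Outcome 1 implies $r\ge R/2-R/8-1/8\ge R/4$, and $r$ is replaced by
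$r-\lceil R/4\rceil\ge0$. In either case \eqref{rep} holds afterwards with $Qs$ in
place of $s$ and $\lfloor3R/4\rfloor=R-\lceil R/4\rceil$ in place of $R$.

If $R\ge2$, then $\lfloor3R/4\rfloor\ge R/2$. So every round begins with $sR$
between two positive constants, and needs a bounded number of multiplications.
After $O(k)$ rounds $R=0$. The last round had $R=1$, so now $y=s\lambda m$ with
$16Q\le s\le16\Gamma Q$. A bounded number of multiplications by $A$ makes
$s\ge8$. For this final value of $s$, choose $\lambda=1/(Ms)$. Then
$\lambda\le1/(8M)$ and $y=m/M$.

The register and the parameters were bounded throughout by a constant. Together,
Steps 1 and 2 give a program of $O(k^2)$ instructions.

{\it Step 3: approximate removal of $Q$.} Suppose that $a,b\ge1$ and that
$s=(A^aB^b)^q$ satisfies $|s-1|\le4^{-k}$. In place of Step 2, multiply $q(b-1)$
times by $B$ and then $q(a-1)$ times by $A$. This changes the factor $Q$ into $s$
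and keeps the register bounded. After stage $i$ we have $y=m/2^i+e_i$, where
$e_0=0$ and $|e_{i+1}|\le s|e_i|+4^{-k}$. Hence
$$
|e_i|\le2k4^{-k}\le2^{-k}\qquad(i\le k).
$$
This error acts as a further perturbation of $t'$, so \eqref{inv} holds with
$\tau=2^{1-k}$. At the end $|y-t|\le2^{2-k}$. This program has at most $kq(a+b)$
instructions.

{\it Step 4: choice of the program.} Write $\kappa=\kappa_\ell$. If
$\kappa\le4\sqrt\ell$, use the first program with $k=\lfloor c'\sqrt\ell\rfloor$
and a small constant $c'$.

Otherwise put $L=\lceil3\ell/\kappa\rceil$. For large $\ell$ both $\ell/L$ and $L$
are at most $\kappa/3$. By \eqref{kappa}, $\Delta_L\le e^{-\kappa/3}$. So there are
$a,b$ with
$$
1\le a+b<3\ell/\kappa,\qquad\bigl||\rho_1|^a|\rho_2|^b-1\bigr|\le e^{-\kappa/3}.
$$
For large $\ell$ neither $a$ nor $b$ can be zero. Take $k=\lfloor c'\kappa\rfloor$
with $c'$ small. Then $|(A^aB^b)^q-1|\le Ce^{-\kappa/3}\le4^{-k}$ and
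$kq(a+b)\le\ell$, and Step 3 applies. \hfill$\Box$

\medskip
Next we make the recursion \eqref{model} execute this program. At the same time
we randomize the inputs, in preparation for Theorem \ref{T3}.

\begin{lemma}\label{L4}
There are constants $C_0\ge1$ and $c>0$ such that for all large $\ell$ there exist
$N\le C_0\ell$, a vector $u\in\RR^N$, a random vector $U\in\RR^N$ and a function
$\psi_\ell:\RR^{N+1}\to\Theta$ with the following properties.
\begin{itemize}
\item[\rm(a)] $|U_j|\le C_0$ and $|U_j-u_j|\le G\alpha/4$ for all $j$.
\item[\rm(b)] Any $d$ or fewer coordinates of $U$ have a joint density bounded by $C_0$.
\item[\rm(c)] For every value of $U$ and every $\vartheta\in\Theta$, if
$|X_0|\le e^\ell$ and $\max_j|\varepsilon_j-U_j|\le e^{-C_0\ell}$, then
$$
|\psi_\ell(X^N)-\vartheta|\le C_0e^{-c\kappa_\ell}\qquad\mbox{and}\qquad|X_N|\le C_0 .
$$
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Divide $[\alpha,\beta]$ into closed windows
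$[\vartheta_0,\vartheta_0+\eta]$ of a small constant length $\eta$. The program
will be run once for each window. For $\vartheta$ in the current window write
$\vartheta=\vartheta_0+\eta t$. Put $P=\beta+D+3$.

{\it Step 1: elementary moves.} Each time $j$ is labelled in advance as
\emph{quiet of type 1}, \emph{quiet of type 2}, a \emph{probe} or an \emph{echo}.
The echoes are the times immediately after the probes. To the first three labels
attach the reference points $p_j=0$, $p_j=P$ and $p_j=\vartheta_0$ respectively,
and at such times write $X_j=p_j+\eta z_j$. Put $U_j=u_j+\eta v_j$, where
\begin{align*}
&u_{j+1}=p_{j+1}-\rho_lp_j&&\mbox{if $j$ is quiet of type $l$},\\
&u_{j+1}=0,\quad u_{j+2}=p_{j+2}-\rho_1\rho_2\vartheta_0&&\mbox{if $j$ is a probe}.
\end{align*}

Suppose for the moment that $\varepsilon=U$, that the $z_j$ and $v_j$ are bounded
by a constant $H'$, and that $\eta$ is small enough in terms of $H'$. At a quiet
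time of type $l$ the regime is $l$, so
\begin{equation}\label{quiet}
z_{j+1}=\rho_lz_j+v_{j+1}.
\end{equation}
At a probe the regime is 1 if and only if $z_j<t$. In that case
$|X_{j+1}|=|\rho_1|\vartheta_0+O(\eta)>\vartheta$. In the other case
$|X_{j+1}|=|\rho_2|\vartheta_0+O(\eta)<\vartheta$. The echo therefore always has the
regime opposite to that of its probe, and
\begin{equation}\label{probe}
z_{j+2}=\rho_1\rho_2z_j+v_{j+2}+
\begin{cases}\rho_2v_{j+1}&\mbox{if }z_j<t,\\ \rho_1v_{j+1}&\mbox{if }z_j\ge t.\end{cases}
\end{equation}

{\it Step 2: instructions.} The variable $z$ serves as the register, and the
$v_j$ are zero unless specified. By \eqref{quiet}, two quiet times of type 1
multiply the register by $A$, and two of type 2 multiply it by $B$.

A \emph{unit} consists of a probe $j$, its echo, and then $2d+1$ quiet times of
each type. Choose
$$
v_j=g,\qquad v_{j+1}=\frac{\rho_1\rho_2(w_1-w_0)}{\rho_1-\rho_2},\qquad
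v_{j+2}=\rho_1\rho_2(w_0-g)-\rho_2v_{j+1}.
$$
By \eqref{quiet} and \eqref{probe}, the unit performs the test
$T_{Q_0}(g,w_0,w_1)$ with multiplier $Q_0=(AB)^{d+1}$.

We carry out $T_Q(g,w_0,w_1)$ by $d+1$ units. Take a constant $W$ such that
$Q_0^i(W/2-2H)>2$ for $1\le i\le d$. For each test draw new independent variables
$\zeta_1,\ldots,\zeta_d$, uniform on $[0,1]$, and put $\zeta_{d+1}=-W$. The units
are
$$
T_{Q_0}(g,w_0,w_1+W+\zeta_1),\qquad
T_{Q_0}\bigl(-Q_0^iW/2,\ 0,\ Q_0^i(\zeta_{i+1}-\zeta_i)\bigr),\quad i=1,\ldots,d .
$$
Before the unit with index $i$, the register is $Q_0^i(y+w_0)$ if the first
outcome was 0, and $Q_0^i(y+w_1+W+\zeta_i)$ if it was 1. By the choice of $W$,
that unit repeats the first outcome for any $t'\in[-1,2]$. The final value is
$Q(y+w_0)$ or $Q(y+w_1)$, as required.

The inputs $v_j$ at the $d+1$ echo times are, up to additive constants, fixed
nonzero multiples of
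$$
\zeta_1,\quad\zeta_2-\zeta_1,\quad\ldots,\quad\zeta_d-\zeta_{d-1},\quad\zeta_d .
$$
Any $d$ of these linear forms are linearly independent. So any $d$ or fewer echo
inputs have a bounded joint density.

The complete schedule treats the windows in turn. For each window it consists of
a \emph{reset}, which is a run of $\lceil C_2\ell\rceil$ quiet times of type 2,
followed by the program of Lemma \ref{L3}. The constant $C_2$ is chosen in Step 4.
Each instruction takes a bounded time, so $N=O(\ell)$.

{\it Step 3: the remaining inputs.} For each quiet time $j$, of type $l$, draw an
independent variable $\xi_j$, uniform on $[0,1]$. Add $\xi_j$ to $v_j$ and
$-\rho_l\xi_j$ to $v_{j+1}$, ignoring indices outside $1,\ldots,N$. This adds
$\xi_j$ to $z_j$ and has no later effect.

Consider a maximal run $i,\ldots,i+m-1$ of quiet times. It has $m\ge d$, and its
variables $\xi$ enter only $v_i,\ldots,v_{i+m}$. These groups of inputs are
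disjoint and contain every input that is not an echo input. A selection of at
most $d$ inputs omits some index $j^*$ of the group. Associate $\xi_j$ with each
selected $j<j^*$, and $\xi_{j-1}$ with each selected $j>j^*$. The selected inputs
depend on the associated variables through two triangular systems, whose
diagonal entries are $1$, $-\rho_1$ or $-\rho_2$. So they have a bounded joint
density given all the other variables, including the $\zeta$'s. Together with
Step 2, this proves (b).

The inputs $v_j$ and the planned values of $z_j$ are bounded by a constant that
does not depend on $\eta$ or $\ell$. Let $H'$ be this constant plus one. Now fix
$\eta\le1$ so small that Step 1 applies and $\eta H'\le G\alpha/4$. This gives (a).

{\it Step 4: errors.} Let $X_0$ and $\varepsilon$ be as in (c). By \eqref{dec},
$|X_j|\le e^\ell+C$ at all times, and $|X_N|\le C$ if $C_2$ is large. During a
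reset, the deviation $e_j=X_j-P-\eta\xi_j$ satisfies
$$
|e_{j+1}|\le|\rho_2||e_j|+G\beta\,\1_{\{|X_j|<\vartheta\}}+e^{-C_0\ell}.
$$
After $O(\ell)$ steps $|e_j|\le D+1$. From then on $X_j>\beta$ and the middle term
vanishes. For any prescribed $C_3$, we can thus choose $C_2$ so that the
deviation at the end of every reset is at most $e^{-C_3\ell}+Ce^{-C_0\ell}$. This
holds whatever happened while the other windows were being treated.

Now let $\vartheta$ belong to the current window. Define the planned path by
starting the register at zero and using, in \eqref{probe}, the outcomes that
actually occur. Each step multiplies the deviation from this path by at most
$|\rho_1|$ and adds at most $e^{-C_0\ell}$. The program lasts at most $C\ell$
steps, with $C$ independent of $C_2$. Choose $C_3$, and then $C_0$, large enough.
By induction on time, the deviation stays below $\eta2^{-k}$, the regimes at the
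quiet times and echoes are as in Step 1, and each probe compares the planned
value with some $t'$ satisfying $|t'-t|\le2^{-k}$. By Lemma \ref{L3}, the final
planned value $y$ of the register satisfies $|y-t|\le2^{2-k}$.

This value $y$ is determined by the outcomes. Two thresholds in the same window
and in the same cell of order $N$ therefore differ by at most $\eta2^{3-k}$. Cells
are intervals, so every cell has length at most $|\Theta|2^{3-k}$.

{\it Step 5: the estimator.} The regimes can be read from $X^N$. If
$|X_j|\le\alpha$, the regime is 1. Otherwise it is the unique $l$ with
$$
|X_{j+1}-\rho_lX_j-u_{j+1}|<G\alpha/2,
$$
because $|\varepsilon_{j+1}-u_{j+1}|<G\alpha/2$ for large $\ell$. The cell of
$\vartheta$ is the set of thresholds that give these regimes at the observed
points. Let $\psi_\ell$ be its midpoint, or the midpoint of $\Theta$ if the
procedure fails. Since $k\ge c\kappa_\ell$, property (c) follows after enlarging
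$C_0$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T2}(ii).} Take $d=1$. For each
$\ell=2^{i_0},2^{i_0+1},\ldots$, with $i_0$ large, fix one value of the vector $U$
of Lemma \ref{L4}. Write these vectors one after another to obtain the means
$m_j$. In the block of level $\ell$, put $\sigma_j=e^{-2C_0\ell}$.

By \eqref{dec}, $\Ex_\vartheta|X_j|\le C$ for all $j$ and $\vartheta$. The
inequalities of Markov and Chebyshev show that the assumptions of (c) hold for
the block of level $\ell$, with probability at least $1-Ce^{-\ell}$. Let
$\bar\vartheta_n$ be $\psi_\ell$ applied to the last block completed by time $n$.
For large $n$ its level satisfies $\ell\ge n/(4C_0)$. By \eqref{kprop},
$$
\Risk(\bar\vartheta_n)\le C_0e^{-c\kappa_\ell}+Ce^{-\ell}\le Ce^{-c\kappa_n}.
$$
Small $n$ are covered by enlarging $C$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.} We hide the vectors $U$ in a stationary
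sequence and attach to each a marker by which it can be found.

{\it Step 1: markers.} Let $P'>C_0$ be a large constant. For level $\ell$, append
to $U$ the $d+2$ variables
$$
V_0=P'+\xi,\qquad V_i=P'+\zeta_i-\zeta_{i-1}\quad(1\le i\le d+1).
$$
Here $\xi,\zeta_1,\ldots,\zeta_d$ are new independent variables, uniform on
$[0,1]$, while $\zeta_0=0$ and $\zeta_{d+1}=1/\ell$. Then
$$
V_1+\cdots+V_{d+1}=\Sigma_\ell:=(d+1)P'+1/\ell .
$$
Let $\mu_\ell$ be the law of $(U,V)$. Its support and the densities of its
marginals of dimension at most $d$ are bounded, uniformly in $\ell$.

Suppose that $(U,V)$ is used as a block of innovations, starting from a state of
modulus at most $e^\ell$. The state after $U$ is bounded by $C_0$. By
\eqref{dec}, each of the following $d+2$ states is at least
$P'(1-|\rho_2|)/2-C$. We choose $P'$ so that this exceeds $\beta$.

{\it Step 2: Gaussian marginals.} We correct $\mu_\ell$ by means of Hoeffding's
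decomposition \cite{Ho48}. A similar correction is used for binary variables by
Alon, Goldreich and Mansour \cite{AGM}. Let $\gamma$ be the product
${\cal N}(0,\sigma^2)$ measure on $\RR^{N+d+2}$. For a set $I$ of at most $d$
indices, let $f_I$ be the density of the $I$-marginal of $\mu_\ell$ with respect
to that of $\gamma$, with $f_\emptyset=1$. Then $0\le f_I\le C$. Put
$$
h_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}f_{I'},\qquad h=\sum_{|I|\le d}h_I .
$$
The Gaussian integral of $h_I$ over any coordinate in $I$ is zero. For
$|I|\le d$, the $I$-marginal of the signed measure $h\gamma$ therefore has density
$\sum_{I'\subset I}h_{I'}=f_I$. Also $|h|\le C_4\ell^d$. With
$\omega_\ell=1/(C_4\ell^d)$, it follows that
$$
\nu_\ell=\omega_\ell\,\mu_\ell+(1-\omega_\ell h)\,\gamma
$$
is a probability measure under which any $d$ coordinates are independent
${\cal N}(0,\sigma^2)$. A draw from $\nu_\ell$ is, with probability $\omega_\ell$, a
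\emph{search block} with law $\mu_\ell$. Otherwise it has an absolutely continuous
law.

{\it Step 3: the stationary sequence.} Concatenate i.i.d.\ blocks of the
following kind. With probability $1/2$ a block is a single
${\cal N}(0,\sigma^2)$ variable. Otherwise a level $\ell\ge\ell_0$ is chosen with
probability proportional to $\exp\{-\ell^{1/4}\}$, and the block is drawn from
$\nu_\ell$. Let $(\varepsilon_j)$ be the stationary version of this regenerative
sequence, in which the block covering the origin is length biased and uniformly
positioned. Given the positions and levels of the blocks, any $d$ innovations are
independent ${\cal N}(0,\sigma^2)$. This proves property 1.

For property 2 we use the following coupling theorem of Pitman \cite{Pi74}, see
also Lindvall \cite{Li79}. Take two independent renewal processes on the integers
with the same aperiodic step law. If the steps and the two delays have moments of
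all orders, then so does the first common renewal time $T$. Apply this to the
block boundaries of our sequence and of an independent copy, and let the two
sequences agree after $T$. This bounds the absolute regularity coefficient at lag
$m$ by ${\bf P}(T\ge m)$, which is $O(m^{-p})$ for every $p$.

{\it Step 4: the estimator.} For large $n$ put
$\ell=\lfloor(\frac14\ln n)^4\rfloor$, and let $N$ be the length of $U$ at this
level. Call a time $j$ with $N+1\le j\le n-d-1$ \emph{marked} if
$|X_{j-N-1}|\le e^\ell$, if $X_j,\ldots,X_{j+d}$ all exceed $\beta$, and if
$$
\sum_{i=j}^{j+d}(X_{i+1}-\rho_2X_i)=\Sigma_\ell .
$$
At a marked time, $\varepsilon_{j+1}+\cdots+\varepsilon_{j+d+1}=\Sigma_\ell$. We
claim that, almost surely, these innovations are then the variables
$V_1,\ldots,V_{d+1}$ of a search block of level $\ell$.

To see this, condition on the positions and levels of the blocks and on which of
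them are search blocks. Any other $d+1$ consecutive innovations fall into one of
three cases.
\begin{itemize}
\item They lie within one vector $U$. Their sum is at most $(d+1)C_0<\Sigma_\ell$.
\item They are $V_1,\ldots,V_{d+1}$ of a level $\ell'\ne\ell$. Their sum is
$\Sigma_{\ell'}\ne\Sigma_\ell$.
\item They include part of an absolutely continuous block, or a variable $V_0$, or
a nonempty proper subset of some $V_1,\ldots,V_{d+1}$. The sum of that part has a
density and is independent of the remaining terms.
\end{itemize}
This proves the claim.

Let $\bar\vartheta_n=\psi_\ell(X_{j-N-1},\ldots,X_{j-1})$ for the first marked $j$,
and let $\bar\vartheta_n$ be the midpoint of $\Theta$ if there is none. If a marked
time exists, Lemma \ref{L4}(c) gives
$|\bar\vartheta_n-\vartheta|\le C_0e^{-c\kappa_\ell}$ almost surely.

By Step 1, a marked time exists if $\max_{j\le n}|X_j|\le e^\ell$ and some search
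block of level $\ell$ lies within the times $1,\ldots,n$. By \eqref{dec}, the first
condition fails with probability at most $Cne^{-\ell}$. For the second, consider
the block covering time 1 and the next $\lfloor\sqrt n\rfloor-1$ blocks. The
probability that one of them is longer than $\sqrt n$ is at most
$C\sqrt n\exp\{-cn^{1/8}\}$. Each of them after the first is, independently, a
search block of level $\ell$ with probability at least
$cn^{-1/4}(\ln n)^{-4d}$. So the second condition fails with probability at most
$C\exp\{-n^{1/9}\}$. Since $\kappa_\ell\ge2\sqrt\ell$,
$$
\Risk(\bar\vartheta_n)\le C_0e^{-2c\sqrt\ell}+Cne^{-\ell}+C\exp\{-n^{1/9}\}
\le C\exp\{-c\ln^2n\}.
$$
This proves property 3. \hfill$\Box$

\section{One-sided threshold}

Consider the model
$$
X_{j+1}=\rho_1X_j\,\1_{\{X_j<\vartheta\}}+\rho_2X_j\,\1_{\{X_j\ge\vartheta\}}
+\varepsilon_{j+1},
$$
with $\rho_1\ne\rho_2$, $\bar\rho=\max(|\rho_1|,|\rho_2|)<1$, and $\vartheta$ in any
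bounded interval $(\alpha,\beta)$. The bound of Theorem \ref{T1} holds for this
model too.

Two changes are needed in the proof. First, $|X_j|$ is replaced by $X_j$ in every
comparison with the threshold, so the signs $e$, $e'$ and $\pm$ disappear.
Second, \eqref{dec} was used only to bound
$|X_j(\vartheta)-X_j(\vartheta^*)|$. The regression function now differs by at
most $G\max(|\alpha|,|\beta|)$ from $\rho_1\min(x,0)+\rho_2\max(x,0)$, which is
Lipschitz with constant $\bar\rho$. Hence
$$
|X_j(\vartheta)-X_j(\vartheta^*)|\le\frac{2G\max(|\alpha|,|\beta|)}{1-\bar\rho},
$$
and this constant takes the place of $2D$.

In particular, the exponent of $n$ obtained for correlated Gaussian innovations
in \cite{CK2} cannot be increased by any other form of dependence, by
nonstationarity, or by discrete or singular innovations.

\section{Discussion}

Some degeneracy in the examples of Section 3 is unavoidable. Suppose that the
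conditional density of $\varepsilon_{j+1}$ given
$X_0,\varepsilon_1,\ldots,\varepsilon_j$ is bounded by $M$ for all $j$. For large
$n$, choose an interval $I=[\vartheta,\vartheta')$ with endpoints in $\Theta$, of
length $1/(8Mn)$, such that ${\bf P}(|X_0|\in I)\le1/4$. The paths for $\vartheta$
and $\vartheta'$ coincide unless some $|X_j|$ falls in $I$, and this has
probability at most $1/4+2Mn|I|=1/2$. So the risk is at least $1/(32Mn)$, for any
slopes. This familiar argument uses the conditional densities. Theorem \ref{T3}
shows that, when $|\rho_1|>1$ and $\rho_2\neq0$, they cannot be replaced by
marginal densities of any fixed dimension. Theorem \ref{T1} shows that, when
$|\rho_1|<1$, the exponent of $n$ needs no assumption on the innovations at all.

The condition $\rho_2\ne0$ cannot be dropped from Theorems \ref{T2}(ii) and
\ref{T3}. If $\rho_2=0$, then $X_j(\vartheta)$ is determined by the last earlier
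time, if any, at which the regime was 2. It takes at most $j+1$ values, and each
value divides at most one cell. So there are at most $1+n(n+1)/2$ cells of order
$n$. The proof of Lemma \ref{L1} and the Cauchy--Schwarz inequality then give
$\Risk(\bar\vartheta_n)\ge cn^{-2}$ for every innovation law.

Several questions are not settled here. We have not determined the best rate when
$|\rho_1|=1$, or when $|\rho_1|>1$ and $\rho_2=0$. We do not know whether the
factor $\exp\{-C\sqrt{\ln n}\}$ in Theorem \ref{T1} can be replaced by a constant.
Finally, our examples have innovations that are independent but not identically
distributed, or identically distributed but not fully independent. It remains
open whether i.i.d.\ innovations without a bounded density can improve the
exponent of $n$ when the inner regime is explosive.

\end{document}
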